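# Minimax Risk under Invariant Covariate Shift: Linear-Gaussian Mechanisms with Unknown Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted risk invariance (WRI) corrects for covariate shift in the invariant features with weights that must themselves be learned. We ask what any method can achieve when these weights are unknown. We study the linear-Gaussian mechanisms of Wong et al. (2024), observed through an unknown injective measurable map. Test environments may have any invariant marginal and spurious features of second-moment radius at most $R$. We assume that the training shift is *rich*, which holds for generic shifts of a Gaussian mean or covariance when there are at least as many invariant features as environments. The minimax risk is then exactly $\sigma^2(1+\sigma R\delta)^2$. Here $\sigma^2$ is the label noise variance and $\delta$ is the distance from the origin to the affine hull of the spurious natural parameters. A linear combination of per-environment regressions attains this value, given only $\sigma$. For generic mechanisms and rich shift, recovering the invariant predictor thus takes more environments than spurious features, whereas about half as many suffice with known weights. For generic centered Gaussian marginals of any dimension, we also find the exact number of environments needed to learn the predictor, the density ratios and the densities.

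## 1 Introduction

Invariant learning uses several training environments to separate features with a stable relation to the label from spurious ones (Arjovsky et al., 2019; Krueger et al., 2021). Wong et al. (2024) showed that standard methods struggle when the distribution of the stable features also changes, which they call *invariant covariate shift*. Their remedy, WRI, compares risks after reweighting by functions of the invariant features.

Their causal model allows the features to be observed through any injective map. Their guarantee is narrower. It concerns linear predictors of unmixed features, known weights, and more environments than spurious dimensions. In practice they estimate the weights by alternating minimization, and they leave the recovery of the invariant densities as an open problem.

We determine how far such a guarantee can extend once the weights and the mixing are unknown. Training data reveal how the label depends on the input in each environment. They also reveal log-likelihood ratios between environments, each the sum of an invariant term and a spurious term. If the weights are known, subtracting the first term exposes the second. If the weights are unknown and sufficiently varied, the first term can hide the second, and only the per-environment regressions remain useful.

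With $k$ environments, $n$ invariant features and $d$ spurious features, our contributions for linear-Gaussian mechanisms are as follows.

- We compute the minimax test risk under rich shift, for every $k$ and every choice of spurious mechanisms. We also give a learner that attains it when told the noise level (Theorem 1).
- We characterize when the density ratios can be learned under rich shift. For generic mechanisms with $\lfloor d/2\rfloor+2\le k\le d$, they would suffice to find the invariant predictor, but they cannot be learned (Proposition 2).
- For generic centered Gaussian marginals, we show that the predictor and the ratios need exactly $k^*=\min\{d+1,\lceil (n+d+1)/2\rceil\}$ environments. The densities need exactly $\max\{k^*,n\}$ (Theorem 2).
- We give examples in which the failure persists for nearly linear mixing, or for a test environment that keeps a training marginal (§4).

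## 2 Preliminaries

### 2.1 Our causal model

Write $U\in\mathbb R^n$ for the invariant features and $Z\in\mathbb R^d$ for the spurious ones. Let $V=(U,Z)$ and $N=n+d$. In training environment $e\in\{1,\dots,k\}$, with $k\ge2$,
$$
U\sim p_e,\qquad Y=b(U)+\varepsilon,\qquad Z=\mu_eY+\eta_e,\qquad X=g(V). \tag{1}
$$
Here $b(u)=w^\top u$ with $w\ne0$ is the *invariant predictor*. The noises $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\eta_e\sim\mathcal N(0,\Sigma_e)$ are nondegenerate and independent of each other and of $U$. Each $p_e$ is a positive density with finite second moments. A *mixing* $g$ is a Borel map into a Euclidean space that is injective off a null set. These spaces are all Borel isomorphic, so their dimension is immaterial.

We use the notation
$$
\Omega_e=\Sigma_e^{-1},\qquad h_e=\Omega_e\mu_e,\qquad A_e=\Omega_e-\Omega_1,\qquad \rho_e=\log(p_e/p_1),\qquad M=\tfrac1k\textstyle\sum_e\Sigma_e .
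$$
"Generic" means outside a Lebesgue-null set of parameters.

### 2.2 Domain generalization

A *learner* maps the $k$ training laws of $(X,Y)$ to a function of $x$. Our lower bounds allow randomization, so they also cover all finite-sample algorithms. A learner *recovers* a function $\phi(v)$ if, for every mixing $g$, its output $f$ satisfies $f\circ g=\phi$ almost everywhere.

Following Assumption 1 of Wong et al., a test environment $t$ has a density $p_t(u)\,p(y\mid u)\,p_t(z\mid y)$, where $p(y\mid u)$ is as in (1). Let $\mathcal P_R$ consist of those with $\mathbb E_t[ZZ^\top]\preceq R^2M$, where $R>0$. The *minimax risk* is
$$
\mathcal R^*=\inf_{\text{learners}}\ \sup_g\ \sup_{t\in\mathcal P_R}\ \mathbb E_t\big(f(X)-Y\big)^2 .
$$
The latent parameters are fixed in this definition, so the learner may know them. The invariant predictor has risk $\sigma^2$ in every environment.

### 2.3 Invariant covariate shift

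**Definition 1.** Let $\Gamma(u)=(b(u)/\sigma^2,\rho_2(u),\dots,\rho_k(u))\in\mathbb R^k$. The shift is *rich* if, under $p_1$, the vector $\Gamma(U)$ has a density that is positive almost everywhere on balls of arbitrarily large radius.

Richness does not require a large shift. If $n\ge k$, it holds for Gaussians with a common covariance and generic means, since $\Gamma$ is then an affine surjection. It also holds for centered Gaussians with generic covariances. In that case the polynomial map $\Gamma$ has rank $k$ almost everywhere, and dilating $u$ stretches an open subset of its image in every coordinate.

## 3 Generalization without known weights

### 3.1 The minimax risk

Let $\nu$ be the law of $V$ given $Y=0$ in environment 1. Under $\nu$, $U$ and $Z$ are independent and $Z\sim\mathcal N(0,\Sigma_1)$. Expanding the Gaussian densities in (1) gives
$$
p_e(v,y)=c\,\nu(v)\exp\big(\Lambda_e(v)+yT_e(v)-\kappa_ey^2/2\big), \tag{2}
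$$
where $c$ does not depend on $e$, and
$$
T_e=\sigma^{-2}b(u)+h_e^\top z,\qquad \Lambda_e=\rho_e(u)-\tfrac12z^\top A_ez+\gamma_e .
$$
The constants are $\kappa_e=\sigma^{-2}+\mu_e^\top h_e$ and $\gamma_e=\frac12\log(\det\Omega_e/\det\Omega_1)$. The statistic $\tau=(T_1,\dots,T_k,\Lambda_2,\dots,\Lambda_k)$ describes what a learner can see in an input. All proofs are in Appendix A.

**Proposition 1.**

(a) *The training laws determine $g_*\nu$, and they determine $\tau$ as a function of $x$. In particular, $T_e=\mathbb E_e[Y\mid X]/\operatorname{Var}_e(Y\mid X)$.*

(b) *Suppose that, under $\nu$, the law of $V$ given $\tau$ is almost surely atomless. Then there are mixings $g_\alpha=(\tau,\,H+\alpha \bmod 1)$, $\alpha\in[0,1)$, that all produce the same training laws. Consequently, any function that a learner recovers is a function of $\tau$.*

Let $h_*$ minimize $h^\top Mh$ over the affine hull of $h_1,\dots,h_k$, and set
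$$
\delta=(h_*^\top Mh_*)^{1/2}.
$$
Consider the learner that outputs
$$
\hat f=\sigma^2\sum_e \hat c_eT_e,\qquad 
\hat c\in\arg\min_{\sum_ec_e=1}\ \sum_{j=1}^k\mathbb E_j\operatorname{Var}_j\Big(\sum_ec_eT_e\,\Big|\,Y\Big). \tag{3}
$$
It needs $\sigma$, but not $R$ or any other parameter.

**Theorem 1.** *Fix any spurious mechanisms $(\mu_e,\Sigma_e)_{e\le k}$ and any $R>0$.*

(a) *For all invariant marginals, all mixings and all $t\in\mathcal P_R$, the risk of $\hat f$ is at most $\sigma^2(1+\sigma R\delta)^2$.*

(b) *If the shift is rich, then*
$$
\mathcal R^*=\sigma^2(1+\sigma R\delta)^2 .
$$

Under rich shift, then, the invariant predictor can be recovered exactly when $\delta=0$. In that case $\sigma$ is not needed, because $b=\mathbb E_1[Y\mid\sum_e\hat c_eT_e]$. Once the $h_e$ and $M$ are fixed, variation among the spurious covariances has no effect on $\mathcal R^*$. The formula also gives a learning curve in the number of environments.

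**Corollary 1.** *For generic spurious mechanisms, $\delta>0$ if and only if $k\le d$. If the covariances are fixed and the vectors $M^{1/2}h_e$ are i.i.d. $\mathcal N(m,\omega^2I)$ with $\omega>0$, then for $k\le d+1$,*
$$
\mathbb E\,\delta^2=\Big(1-\frac{k-1}{d}\Big)\Big(\|m\|^2+\frac{\omega^2d}{k}\Big).
$$

### 3.2 Learning the weighting functions

WRI uses either the ratios $p_e/p_1$ or the densities $p_e$. We start with the ratios. Let $G(z)=((h_e-h_1)^\top z)_{e\ge2}$ and $K=\ker G$. Note that $G(Z)=(T_e-T_1)_{e\geq2}$ is observable.

**Proposition 2.**

(a) *If $A_eK=0$, a learner that knows none of the parameters recovers $p_e/p_1$. If $A_eK\ne0$ and the shift is rich, no learner recovers it.*

(b) *Suppose $2(k-1)>d$ and the spurious mechanisms are generic. For any invariant marginals, a learner that is given the ratios as functions of $x$ recovers $b$.*

For generic mechanisms and $e\ge2$, we have $A_eK\neq0$ exactly when $k\le d$. So under rich shift with $\lfloor d/2\rfloor+2\le k\le d$, the weights would bring the risk down to $\sigma^2$, and no procedure can find them. Part (b) also covers the absence of shift, where the ratios equal one. In this range the minimax risk therefore jumps as soon as a rich shift is introduced.

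Smooth marginals with $n<k$ cannot have a rich shift. Our next result covers all dimensions for centered Gaussians, and it includes the densities. Densities change by a common factor when $U$ is rescaled, so we normalize them by dividing by $\mathbb E_1p_1(U)$.

**Theorem 2.** *Let $p_e=\mathcal N(0,C_e)$, let $(C_e,\mu_e,\Sigma_e)_{e\le k}$ be generic, and set*
$$
k^*=\min\Big\{d+1,\ \Big\lceil\frac{n+d+1}{2}\Big\rceil\Big\}.
$$

(a) *The invariant predictor can be recovered if and only if $k\ge k^*$. The same holds for the family of ratios.*

(b) *The family of normalized densities can be recovered if and only if $k\ge\max\{k^*,n\}$.*

*The positive statements use learners that know only $n$ and $d$. The negative statements hold even if all latent parameters are known.*

When $d<k<n$, the predictor and the ratios are learnable but the densities are not. This limits both density weighting and the use of learned invariant densities for out-of-distribution detection.

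### 3.3 Comparison to other invariant learning methods

**Comparison to IRM.** Rosenfeld et al. (2021) show that IRM can fail with at most $d$ environments. They use a spurious direction along which all the natural parameters agree, and our lower bound uses the same kind of direction. Their results concern particular objectives. Theorem 1 shows that under rich shift and unknown mixing this direction defeats every learner, and it gives the exact loss.

**Comparison to covariance matching.** With linear mixing and no invariant covariate shift, variation in the spurious covariances reduces the number of environments to logarithmic (Chen et al., 2022) or constant (Wang et al., 2022). Theorem 1 rules out any such gain in our setting.

## 4 Examples

### 4.1 Nearly linear mixing

The mixings in Proposition 1 are only measurable. An arbitrarily small amount of nonlinearity already prevents recovery.

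**Proposition 3.** *In the setting of Theorem 2, let $k\le d$ and $2k<N$. For every $s>0$ there is a volume-preserving homeomorphism $\psi$ of $\mathbb R^N$, analytic away from the origin, with the following properties.*

- *The map $\psi-\mathrm{id}$ is $s$-Lipschitz.*
- *The mixings $\mathrm{id}$ and $\psi$ give the same training laws.*
- *There are $c>0$ and Gaussian test environments $t_\lambda$, $\lambda>0$, in which the two mixings also give the same law of $X$. Every predictor has risk at least $\sigma^2+c\lambda^2$ in $t_\lambda$ under one of the two.*

### 4.2 A test environment with a training marginal

The proof of Theorem 1 moves the invariant marginal at test time. A strong training shift makes this unnecessary. Let $n=k$, $b(u)=u_1$ and $p_1=\mathcal N(0,I)$. For $e\ge2$, obtain $p_e$ by moving the mean of $u_e$ to $\Delta>0$. Only coordinates that do not affect the label are shifted. At test time, let $U\sim p_1$, and let $Z\sim\mathcal N(0,R^2M)$ be independent of $(U,Y)$.

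**Proposition 4.** *If $\delta>0$, the supremum over mixings of the test risk of any learner is at least*
$$
\sigma^2+\frac{\sigma^4R^2\delta^2}{1+\sigma^4R^2\delta^2}\prod_{e=2}^k\Big(1+\frac{R^4\operatorname{tr}((A_eM)^2)}{2\Delta^2}\Big)^{-1}.
$$

As $R\to\infty$ and $\Delta/R^2\to\infty$, this tends to $\sigma^2+1$, the risk of predicting zero.

## 5 Related works

**Invariant learning.** Wald et al. (2021) study the mechanisms (1) with linear predictors. They show that calibration on more than $\max\{n+2,d\}$ nondegenerate environments removes the spurious features. Zhou et al. (2026) study the learnability of invariant subspaces in linear models. The rule (3) resembles magging (Bühlmann and Meinshausen, 2016), which takes a minimum-norm convex combination of group-wise regressions. We use affine combinations, precision scaling and a norm conditional on the label.

**Nonlinear identifiability.** Reading sufficient statistics off likelihood ratios goes back to Hyvärinen and Morioka (2016). Sufficient conditions for domain adaptation use $2\ell+1$ domains for $\ell$ changing latent variables (Kong et al., 2022), or $\ell+1$ domains or domain–label pairs (Li et al., 2023). Liu et al. (2025) allow latent covariate shift and use $2\ell+1$ domains, but their label has no children. These models differ from ours, so the counts are not directly comparable. Those results are sufficient conditions and do not give a minimax risk.

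**Measure-preserving maps.** Such maps are the standard source of non-identifiability (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023), and Proposition 1 is an instance of this idea. Buchholz et al. (2022) construct them from divergence-free flows. Our flow uses the vector field of Nambu (1973). Le Lan and Dinh (2021) note that density-based anomaly scores depend on the parametrization.

## 6 Discussion

**Limitations of our results.** The upper bounds assume access to the training laws, and we prove no sample complexity for them. Attaining the exact risk when $\delta>0$ uses $\sigma$. The exact lower bound ranges over measurable mixings, and for regular mixings we prove only Proposition 3. Without rich shift we obtain thresholds for centered Gaussians but not the exact risk. We do not treat classification or heteroskedastic labels.

**Limitations of learned weights.** Alternating minimization is a learner in our sense. Below the thresholds of Theorem 2, a better optimizer or density model cannot give a recovery guarantee for all mixings. Such a guarantee needs side information or a restriction on $g$.

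## 7 Conclusion

For linear-Gaussian mechanisms with unknown injective mixing and rich invariant covariate shift, the best possible test risk is determined by the affine hull of the spurious natural parameters. Combining per-environment regressions attains it, given the noise level. For generic mechanisms, known WRI weights would cut the required number of environments roughly in half, but in the range where they would help they cannot be learned.

## References

- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
- Buchholz, Besserve, Schölkopf (2022). Function classes for identifiable nonlinear independent component analysis. NeurIPS.
- Bühlmann, Meinshausen (2016). Magging: maximin aggregation for inhomogeneous large-scale data. *Proc. IEEE*.
- Chen, Rosenfeld, Sellke, Ma, Risteski (2022). Iterative feature matching. NeurIPS.
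- Hyvärinen, Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. NeurIPS.
- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*.
- Kong et al. (2022). Partial identifiability for domain adaptation. arXiv:2306.06510 (ICML 2022).
- Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation. ICML.
- Le Lan, Dinh (2021). Perfect density models cannot guarantee anomaly detection. *Entropy*.
- Li et al. (2023). Subspace identification for multi-source domain adaptation. NeurIPS.
- Liu et al. (2025). Latent covariate shift: unlocking partial identifiability for multi-source domain adaptation. TMLR.
- Nambu (1973). Generalized Hamiltonian dynamics. *Phys. Rev. D*.
- Rosenfeld, Ravikumar, Risteski (2021). The risks of invariant risk minimization. ICLR.
- Wald, Feder, Greenfeld, Shalit (2021). On calibration and out-of-domain generalization. NeurIPS.
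- Wang, Si, Li, Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. ICML.
- Wong, Gleason, Chellappa, Wald, Liu (2024). Weighted risk invariance: domain generalization under invariant feature shift. TMLR.
- Xi, Bloem-Reddy (2023). Indeterminacy in generative models. AISTATS.
- Zhou et al. (2026). Is spurious correlation removal always learnable? arXiv:2606.12930.

## A Proofs

We use $(h_e,\Omega_e)$, and $C_e^{-1}$ in the Gaussian case, as coordinates on parameter space. This does not change the null sets. We also use three standard facts about semialgebraic sets (Bochnak et al., 1998).

- **(S1)** Suppose that candidate solutions form a semialgebraic set of dimension $m$. Suppose also that each candidate solves a given polynomial system only for parameters in an affine subspace of codimension greater than $m$. Then for generic parameters no candidate is a solution.
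- **(S2)** A semialgebraic relation with finite fibers is, off a null set of base points, a finite union of graphs of analytic semialgebraic maps on connected open sets.
- **(S3)** The exponential is not semialgebraic on any interval. So if a continuous $J$ on a connected set and $e^J$ are both semialgebraic, then $J$ is constant.

### A.1 Proof of Proposition 1

(a) By (2), the law of $Y$ given $X$ in environment $e$ is $\mathcal N(T_e/\kappa_e,1/\kappa_e)$. This determines $\kappa_e$ and $T_e$. Integrating out $y$ shows that the law of $X$ has density
$$
c'\kappa_e^{-1/2}\exp\big(\Lambda_e+T_e^2/(2\kappa_e)\big)
$$
with respect to $g_*\nu$, where $c'$ does not depend on $e$. Since $\Lambda_1=0$, environment 1 determines $g_*\nu$ and $c'$. The other environments then determine the $\Lambda_e$.

(b) Let $\iota:\mathbb R^N\to\mathbb R$ be a Borel injection. Let $F(\cdot\mid\tau)$ be the conditional distribution function of $\iota(V)$ under $\nu$, which is continuous by assumption. Set $H(v)=F(\iota(v)\mid\tau(v))$. Under $\nu$, $H$ is uniform and independent of $\tau$. The conditional quantile function recovers $\iota(V)$ from $(\tau,H)$ almost surely, so each $g_\alpha$ is a mixing.

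By (2), the density of $(V,Y)$ with respect to $\nu\otimes dy$ depends only on $(\tau,y)$. Hence $H$ is uniform and independent of $(\tau,Y)$ in every training environment. The training laws therefore do not depend on $\alpha$, and neither does the learner's output $f$. If $f\circ g_\alpha=\phi$ almost everywhere for all $\alpha$, averaging over $\alpha$ gives $\phi=\int_0^1f(\tau,h)\,dh$. ∎

We will use the following consequence. When $\alpha$ is drawn uniformly, the second coordinate of $g_\alpha(V)$ is independent of $(V,Y)$. The learner's test prediction is then a randomized function of $\tau(V)$ alone.

### A.2 Proof of Theorem 1 and Corollary 1

The statistic $\tau$ is in bijection with
$$
\big(G(Z),\ \Gamma(U)+S(Z)\big),\qquad S(z)=\big(h_1^\top z,\ (\gamma_e-\tfrac12z^\top A_ez)_{e\ge2}\big).
$$

**Lemma 1.** *Suppose the shift is rich and $K\neq0$. Under $\nu$, the law of $Z$ given $\tau$ is almost surely absolutely continuous on a coset of $K$. In particular, Proposition 1(b) applies.*

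*Proof.* The $U$-marginal of $\nu$ is equivalent to $p_1$. So under $\nu$ the vector $\Gamma(U)$ has a density $q$, and it is independent of $Z$. By Bayes' rule, the law of $Z$ given $G(Z)$ and $\Gamma(U)+S(Z)=a$ has density proportional to $q(a-S(z))$ with respect to the law of $Z$ given $G(Z)$. The latter is a nondegenerate Gaussian on a coset of $K$. ∎

**Upper bound.** If $\sum_ec_e=1$, then $\sum_ec_eT_e=b/\sigma^2+h_c^\top Z$, where $h_c=\sum_ec_eh_e$. Given $Y$, the variables $U$ and $Z$ are independent. The objective in (3) is therefore a constant plus $k\,h_c^\top Mh_c$, so $h_{\hat c}=h_*$ and
$$
\hat f-Y=\sigma^2h_*^\top Z-\varepsilon .
$$
For $t\in\mathcal P_R$, the triangle inequality bounds the $L^2$ norm of this by $\sigma^2R\delta+\sigma$. This proves (a).

**Lower bound.** If $\delta=0$, a test environment with $Z$ independent of $(U,Y)$ gives risk at least $\sigma^2$.

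Now let $\delta>0$ and $\xi=Mh_*/\delta$. Optimality of $h_*$ gives $(h_e-h_*)^\top Mh_*=0$. Hence
$$
h_e^\top\xi=\delta\ \text{ for all }e,\qquad 0\neq\xi\in K,\qquad \xi\xi^\top\preceq M,
$$
where the last relation follows from $\xi^\top M^{-1}\xi=1$. By Lemma 1 we may use the mixings $g_\alpha$, with $\alpha$ uniform.

*A prior on test environments.* Let $q_1$ be the density of $\Gamma(U)$ under $p_1$. Let $B_L$ be a ball of radius $L$ on which $q_1>0$ almost everywhere. Draw $U$ from the density
$$
\pi(u)=\frac{p_1(u)\,\mathbf 1\{\Gamma(u)\in B_L\}}{|B_L|\,q_1(\Gamma(u))},
$$
so that $\Gamma(U)$ is uniform on $B_L$. Fix $s\in(0,R)$ and set $r=\sqrt{(R^2-s^2)/(\sigma^2+s^2)}$. Independently draw $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\zeta_0$ uniform on $[-1,1]$, and $\zeta\sim\mathcal N(0,M)$. Define
$$
Y=b(U)+\varepsilon,\qquad W=b(U)+s\zeta_0,\qquad Z=-r(Y-W)\,\xi+s\zeta .
$$
Conditionally on $W$, the variable $U$ has a density, the label follows (1), and $Z$ depends on $U$ only through $Y$. Moreover,
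$$
\mathbb E[ZZ^\top\mid W]\preceq r^2(\sigma^2+s^2)\,\xi\xi^\top+s^2M\preceq R^2M .
$$
So almost every value of $W$ indexes an environment in $\mathcal P_R$. The worst-case risk is at least the average risk over $W$ and $\alpha$.

*The average risk.* We have $Z=-r(\varepsilon-s\zeta_0)\xi+s\zeta$. Thus $(Z,\varepsilon,\zeta_0,\zeta)$ is independent of $U$, and its law does not depend on $L$. Also $G(Z)=sG(\zeta)$. Set
$$
E=Y-\sigma^2T_1=\varepsilon-\sigma^2h_1^\top Z=(1+\sigma^2r\delta)\,\varepsilon+\text{a function of }(\zeta_0,\zeta).
$$
The prediction error is $E-F$, where $F=f(X)-\sigma^2T_1$ is a randomized function of $G(\zeta)$ and $\Gamma(U)+S(Z)$.

Replace the argument $\Gamma(U)+S(Z)$ by $\Gamma(U)$. In total variation, this changes its joint law with $(\varepsilon,\zeta_0,\zeta)$ by at most
$$
\beta_L=\mathbb E\,\mathrm{TV}\big(\mathrm{Unif}(B_L+S(Z)),\ \mathrm{Unif}(B_L)\big).
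$$
By dominated convergence, $\beta_L\to0$ as $L\to\infty$.

After the replacement, $\varepsilon$ is independent of $(F,\zeta_0,\zeta)$. The loss $\min\{x^2,m\}$ is symmetric and nondecreasing in $|x|$, so shifting a centered Gaussian cannot decrease its expectation. For every $m>0$, the original average risk is therefore at least
$$
\mathbb E\min\{(1+\sigma^2r\delta)^2\varepsilon^2,\ m\}-m\beta_L .
$$
Let $L\to\infty$, then $m\to\infty$, then $s\to0$. Since $r\to R/\sigma$, the limit is $\sigma^2(1+\sigma R\delta)^2$. ∎

**Proof of Corollary 1.** For $k\le d$, generic $h_e$ are linearly independent, so their affine hull misses the origin. For $k>d$, their affine hull is $\mathbb R^d$.

In the Gaussian case, the average of the $M^{1/2}h_e$ is $\mathcal N(m,\omega^2I/k)$ and is independent of their differences. The differences span a uniformly random subspace of dimension $k-1$. Finally, $\delta$ is the norm of the projection of the average onto the orthogonal complement of that subspace. ∎

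### A.3 Proof of Proposition 2

(a) If $A_eK=0$, then $z^\top A_ez$ is a function of $G(z)$. By independence under $\nu$, the observable quantity
$$
e^{\Lambda_e}\big/\,\mathbb E_\nu[e^{\Lambda_e}\mid G(Z)]
$$
is a constant multiple of $p_e/p_1$. The constant is fixed by $\mathbb E_1[p_e/p_1]=1$.

If $A_eK\ne0$, then $z^\top A_ez$ is a nonconstant polynomial on almost every coset of $K$. By Lemma 1 it is not a function of $\tau$. Hence neither is $\rho_e=\Lambda_e+\frac12z^\top A_ez-\gamma_e$, and Proposition 1(b) applies.

(b) Subtracting $\rho_e$ from $\Lambda_e$ reveals the statistic
$$
\Xi(z)=\big(G(z),\ (\gamma_e-\tfrac12z^\top A_ez)_{e\ge2}\big).
$$
Fix $z\ne0$. For $z'\ne\pm z$, the equation $\Xi(z')=\Xi(z)$ imposes $2(k-1)>d$ independent linear conditions on the parameters. For the single point $z'=-z$, it imposes $k-1>0$ conditions. By (S1) and Fubini's theorem, $\Xi$ is injective off a null set for generic parameters.

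It follows that $T_1-\mathbb E_\nu[T_1\mid\Xi]=(b-\mathbb E_\nu b)/\sigma^2$. Regressing $Y$ on this quantity in environment 1 gives $b$. ∎

### A.4 Proof of Theorem 2

Set
$$
B_e=C_e^{-1}+ww^\top/\sigma^2,\qquad P_e=\operatorname{diag}(B_e,\Omega_e),\qquad Q_e(v)=v^\top P_ev .
$$
Then $\nu=\mathcal N(0,P_1^{-1})$, and $\Lambda_e=\lambda_e-(Q_e-Q_1)/2$ for constants $\lambda_e$.

Fix a point with $u\ne0$ and $z\ne0$, and fix $P_1$ and all the $h_e$. As the remaining parameters vary, the gradients $\nabla\Lambda_e=-(P_e-P_1)v$, $e\ge2$, range independently over a neighborhood of the origin. We will say that these gradients are *free*.

**Lemma 2.** *Let $\phi$ be a polynomial whose gradient lies outside the span of the gradients of $\tau$ on a nonempty open set. Then no learner recovers $\phi$.*

*Proof.* Off a closed null set, the Jacobians of $\tau$ and $(\tau,\phi)$ have their maximal ranks, say $r$ and $r+1$. Near such a point, the constant rank theorem gives coordinates whose first $r$ entries are equivalent to $\tau$ and whose next entry is $\phi$. The measure $\nu$ has a density in these coordinates. Countably many such charts cover almost every point, so the law of $\phi$ given $\tau$ is atomless. Now apply Proposition 1(b). ∎

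**Necessity.** Let $k<k^*$, so that $k\le d$ and $2k\le N$. Take $C_1=I$, $u=w$, $z\ne0$, and linearly independent $h_e$. Choose $\xi=(\xi_u,\xi_z)$ with $\xi_u=-\sigma^2w/\|w\|^2$ and $h_e^\top\xi_z=1$ for all $e$. The gradients $\nabla T_e$ are then independent and orthogonal to $\xi$.

Since $\dim\xi^\perp\ge2k-1$, we can choose the free gradients in $\xi^\perp$ so that all $2k-1$ gradients of $\tau$ are independent. Since $\xi_z\neq0$, we can also arrange that the $u$-part of $\nabla\Lambda_2$ is not orthogonal to $\xi_u$.

Each of $\phi=b,\ \rho_2,\ \log p_1$ then has $\nabla\phi\cdot\xi\ne0$, so $(\tau,\phi)$ has rank $2k$ at this point. The minors of its Jacobian are polynomials in the point and the parameters. For generic parameters the rank is therefore $2k$ on an open set, and Lemma 2 applies.

If instead $k<n$, the $k+1$ vectors $w$, $C_1^{-1}u$ and $(C_e^{-1}-C_1^{-1})u$, $e\ge2$, are generically independent. Comparing the $u$-parts of the gradients shows that Lemma 2 applies to $\log p_1$. Adding a constant to $\log p_1$ does not affect either argument.

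**Sufficiency.** If $k>d$, then generically $K=0$ and $\delta=0$. The predictor and the ratios are recovered as described after Theorem 1 and in Proposition 2(a).

In every remaining case of the theorem, $2k>N$ and $k\ge n$. We recover all three targets under these two inequalities. Let
$$
\hat\tau=(T_1,\dots,T_k,Q_1,\dots,Q_k),
$$
and write $B(t)=\sum_et_eB_e$, $\Omega(t)=\sum_et_e\Omega_e$ and $h=h_2-h_1$.

*Step 1: three generic properties.*

(i) The Jacobian of $\tau$ is injective almost everywhere. Indeed, the $\nabla T_e$ generically span $\min\{k,d+1\}$ dimensions. There are also $k-1$ free gradients, and $\min\{k,d+1\}+k-1\ge N$.

(ii) The map $\hat\tau$ is injective off a null set. Fix $v=(u,z)$ with $w^\top u\ne0$ and $z\ne0$, and consider $\hat\tau(v')=\hat\tau(v)$ with $v'\neq v$. There are three cases.

- If $z'\ne z$ and $v'\ne(\pm u,-z)$, the equation imposes $2k>N$ independent affine conditions on the parameters.
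- If $v'=(\pm u,-z)$, there are only two candidates, and the equations for the $T_e$ impose $k$ conditions.
- If $z'=z$, then $w^\top u'=w^\top u$. So $u'\neq\pm u$, and $u'$ ranges over a set of dimension at most $n-1$. The equations for the $Q_e$ impose $k\ge n$ conditions.

Now apply (S1) and Fubini's theorem.

(iii) The polynomials $\det B(t)$ and $\det\Omega(t)$ are coprime, and $h^\top\Omega(t)^{-1}h$ has reduced denominator $\det\Omega(t)$. All the polynomials involved are homogeneous, so it suffices to check this when $t_3=\dots=t_k=0$. Generically, the $N$ generalized eigenvalues of the pairs $(B_1,B_2)$ and $(\Omega_1,\Omega_2)$ are distinct. Generically, $h$ also has no zero coordinate in the basis that diagonalizes the second pair. Both claims follow.

The learner picks any model satisfying (i)–(iii), and any mixing, that reproduce the training laws. We mark this choice with primes. By Proposition 1(a), the map $\psi=g'^{-1}\circ g$ is defined and injective off a null set, with
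$$
\psi_*\nu=\nu',\qquad \tau'\circ\psi=\tau .
$$

*Step 2: $\hat\tau'\circ\psi=\hat\tau$.* For small $t$, the square of $\mathbb E_\nu\exp(\sum_{e\ge2}t_e\Lambda_e)$ is $\exp(2\sum_{e\geq 2}t_e\lambda_e)$ times a rational function. It is the same in both models, so (S3) gives $\lambda_e=\lambda_e'$. Hence the statistic $\tau_0=(T,(Q_e-Q_1)_{e\ge2})$ satisfies $\tau_0'\circ\psi=\tau_0$.

Consider the semialgebraic set of pairs $(v,v')$ such that $\tau_0'(v')=\tau_0(v)$ and $D\tau_0'(v')$ is injective. Its fibers over $v$ are discrete, hence finite. By (i) and (S2), $\psi$ agrees at almost every point with one of finitely many analytic semialgebraic maps $\varphi$ whose graphs lie in this set.

Fix such a $\varphi$ that agrees with $\psi$ on a set of positive measure, and let $J=Q_1'\circ\varphi-Q_1$. Since $\psi$ is injective and $\psi_*\nu=\nu'$, a change of variables gives
$$
(\det D\varphi)^2=c\,e^J
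$$
almost everywhere on that set, for a constant $c>0$. By analyticity this holds on the whole connected domain of $\varphi$. By (S3), $J$ is constant.

Next, differentiate $\tau_0'\circ\varphi=\tau_0$ in the direction $v$. The components of $\tau_0$ and $\tau_0'$ are homogeneous of matching degrees, so Euler's identity gives
$$
D\tau_0'(\varphi(v))\,D\varphi(v)\,v=D\tau_0'(\varphi(v))\,\varphi(v).
$$
By injectivity, $D\varphi(v)\,v=\varphi(v)$. Hence $\nabla J\cdot v=2J$, and the constant $J$ must be zero. This proves $Q_1'\circ\psi=Q_1$, and with it the claim.

*Step 3: separating the two blocks.* Write $\hat\tau=\hat\tau_u+\hat\tau_z$, where
$$
\hat\tau_u=\big(\sigma^{-2}b\,\mathbf 1,\ (u^\top B_eu)_e\big)
$$
depends only on $u$, and $\hat\tau_z$ depends only on $z$. The two summands are independent under $\nu$. For $s\in\mathbb R^k$ and $t$ near $(1,0,\dots,0)$,
$$
\mathbb E_\nu\exp\Big(s^\top T+\tfrac12Q_1-\tfrac12\sum_et_eQ_e\Big)
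=\big(\Pi_u^{-1/2}e^{F_u/2}\big)\big(\Pi_z^{-1/2}e^{F_z/2}\big).
$$
The two factors are the corresponding transforms of $\hat\tau_u$ and $\hat\tau_z$. With $h(s)=\sum_es_eh_e$,
$$
\Pi_u=\frac{\det B(t)}{\det B_1},\qquad F_u=\frac{(\mathbf 1^\top s)^2}{\sigma^4}\,w^\top B(t)^{-1}w,
$$
$$
\Pi_z=\frac{\det\Omega(t)}{\det\Omega_1},\qquad F_z=h(s)^\top\Omega(t)^{-1}h(s).
$$

By Step 2, the product is the same in both models. Setting $s=0$ determines $\Pi_u\Pi_z$, and hence $F_u+F_z$ for all $s$. At $s=(-1,1,0,\dots,0)$ we have $F_u=0$, so (iii) determines $\Pi_z$ and then $\Pi_u$.

For each fixed $s$, the polynomial $\Pi_uF_u$ has degree less than $n=\deg\Pi_u$. The identity $F_u-F_u'=F_z'-F_z$ and coprimality show that $\Pi_u$ divides $\Pi_uF_u-\Pi_uF_u'$. Hence $F_u=F_u'$ and $F_z=F_z'$. The pair $(\hat\tau_u,\hat\tau_z)$ therefore has the same law in both models.

By (ii), $\hat\tau_u=\Phi(\hat\tau_u+\hat\tau_z)$ almost surely for some Borel map $\Phi$. Equality in law gives the same identity in the primed model. Step 2 then yields $\hat\tau_u'\circ\psi=\hat\tau_u$.

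The learner has thus recovered $b/\sigma^2$ and every $u^\top B_eu$. Regression on the first of these gives $b$ and $\sigma$. Next,
$$
u^\top C_e^{-1}u=u^\top B_eu-b^2/\sigma^2
$$
gives each $p_e(u)$ up to a constant. The constants are fixed by $\mathbb E_1[p_e/p_1]=1$ and by our normalization. ∎

### A.5 Proofs for the examples

**Proof of Proposition 3.** Since $k\le d$, the $k+1$ gradients $\nabla b,\nabla T_1,\dots,\nabla T_k$ are generically independent. At a point with $u,z\ne0$, the gradients $\nabla Q_e=2P_ev$ range independently over an open set. Since $2k+1\le N$, the map $(b,\hat\tau)$ generically has rank $2k+1$ at some point. Choose $N-2k-1$ linear functions $\ell$ that complete it to local coordinates there.

Define a vector field $\xi$ by
$$
\xi\cdot\nabla F=Q_1^{-(k-1)/2}\det(\nabla F,\nabla\hat\tau,\nabla\ell)\qquad\text{for all smooth }F,
$$
with $\xi(0)=0$. The determinant defines a polynomial field that is homogeneous of degree $k$. This field conserves $\hat\tau$, and it is divergence free by the Piola identity. Multiplying by a function of the conserved quantity $Q_1$ preserves both properties. So $\xi$ is divergence free, analytic away from the origin and positively homogeneous of degree one. In particular it is globally Lipschitz.

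Let $\psi$ be its flow for a small time. Then $\psi-\mathrm{id}$ is $s$-Lipschitz, and $\psi$ is positively homogeneous. It preserves volume and $\hat\tau$, so by (2) it preserves every training law. Also $b\circ\psi\ne b$, because $\xi\cdot\nabla b\ne0$ at the chosen point.

In $t_\lambda$, let $V\sim\mathcal N(0,\lambda^2P_1^{-1})$, with $Z$ independent of $(U,Y)$. This law of $V$ is invariant under $\psi$. The excess risks of a predictor $f$ under the two mixings are therefore
$$
\mathbb E\big(f(\psi(V))-b(\psi(V))\big)^2\qquad\text{and}\qquad\mathbb E\big(f(\psi(V))-b(V)\big)^2 .
$$
The larger is at least $\frac14\mathbb E(b(\psi(V))-b(V))^2$. By homogeneity this equals $c\lambda^2$ for some $c>0$. ∎

**Proof of Proposition 4.** The shift is rich and $K\ne0$. By Lemma 1 and Proposition 1(b), the worst-case excess risk is at least $\mathbb E_t\operatorname{Var}_t(b\mid\tau)$. Since $b$ is standard normal, this is at least $e^{-2I(b;\tau)}$, where $I$ denotes mutual information in the test environment.

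The vector $T$ is a function of $(b,Z)$, and $b$ is independent of $(Z,\Lambda)$. Hence
$$
I(b;\tau)\le I(b;T)+I(Z;\Lambda).
$$
The vector $T$ is equivalent to $(G(Z),\ b/\sigma^2+h_*^\top Z)$. The variable $h_*^\top Z$ has variance $R^2\delta^2$ and is independent of $G(Z)$. Therefore
$$
I(b;T)=\tfrac12\log\Big(1+\frac1{\sigma^4R^2\delta^2}\Big).
$$
Up to a constant, $\Lambda_e=\Delta U_e-\frac12Z^\top A_eZ$, and the second term has variance $\frac12R^4\operatorname{tr}((A_eM)^2)$. The capacity bound for Gaussian channels gives
$$
I(Z;\Lambda)\le\sum_{e\ge2}\tfrac12\log\Big(1+\frac{R^4\operatorname{tr}((A_eM)^2)}{2\Delta^2}\Big).
$$
Substituting these two bounds proves the claim. ∎
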